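# MIN–MAX FUNCTIONS: THE OPTIMAL STABILITY EXPONENT OF THRESHOLD COMMUTATION FOR UNIFORM INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Maragos showed that a function $f:[0,1]^d\to[0,1]$ which is binary on binary inputs commutes with thresholding exactly when it is a monotone min–max function. This paper determines, up to one logarithmic factor, how much of that theorem survives errors.

Suppose that commutation fails with probability at most $\varepsilon\le1/2$ when the input and the threshold are independent and uniform. We prove that $f$ is within $L^1$ distance $O(\min\{\sqrt\varepsilon,d\varepsilon\}\ln(1/\varepsilon))$ of a monotone min–max function, the constants 0 and 1 included. For $d\ge9$ and $\varepsilon\ge2^{-d/3}$ we construct examples at distance $\Omega(\min\{\sqrt\varepsilon,d\varepsilon\})$. The critical dimension-free exponent is therefore $1/2$.

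As an application, we consider monotonicity of Boolean functions under the distribution of thresholded uniform vectors. For $\delta\le1/100$ and $d\ge1/\delta$, nonadaptive one-sided testing at distance $\delta$ takes $\delta^{-2}$ queries, up to a power of $\ln(1/\delta)$.

Min–max classifiers · Stack filters · Mathematical morphology · Stability · Monotonicity testing

## 1. INTRODUCTION

Threshold decomposition is one of the basic tools of nonlinear signal processing. If an operator commutes with thresholding, its action on real-valued data is governed by a single Boolean function. This principle underlies flat morphological filters and stack filters; see Serra,$^{(1)}$ Wendt *et al.*$^{(2)}$ and Maragos and Schafer.$^{(3)}$ Theorem 1 of Yang and Maragos$^{(4)}$ states it for classifiers: among functions that are binary on binary inputs, those which commute with thresholding are the monotone min–max functions.

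The hypothesis of that theorem concerns every input and every threshold. Sampling can only establish that commutation *usually* holds. We therefore ask how often commutation must fail for a function at distance $\delta$ from all monotone min–max functions.

In this paper we answer the question for uniform inputs and thresholds, up to logarithmic factors. In every dimension, the probability of failure is at least of order $\delta^2/\ln^2(2/\delta)$. An example built from two order statistics attains the order $\delta^2$ for small $\delta$ and large $d$. We also find the dependence on the dimension: as $\varepsilon$ falls below $d^{-2}$, the distance $\sqrt\varepsilon$ gives way to $d\varepsilon$.

The closest earlier results concern almost monotone Boolean functions. Lifshitz$^{(5)}$ (Theorem 2.5) proved that a function which rarely decreases between two fixed biased measures is approximated by a monotone function, in a one-sided sense at each of the two measures. His work builds on a removal lemma of Friedgut and Regev.$^{(6)}$ These results use regularity arguments and give no polynomial rate. Our problem also requires one monotone function that serves all thresholds together.

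Under the uniform measure on $\{0,1\}^d$, quantitative results were obtained by Goldreich *et al.*,$^{(7)}$ Chakrabarty and Seshadhri$^{(8)}$ and Khot *et al.*$^{(9)}$ There a power of $d$ is unavoidable, since testing monotonicity needs almost $\sqrt d$ queries.$^{(10)}$

Our proof borrows two ideas from that literature. Distance from monotonicity is witnessed by a matching of violated pairs,$^{(11)}$ and such pairs can be routed through the Boolean lattice.$^{(12)}$ Our quadratic estimate for the routing is related to the directed Poincaré inequality of Fei and Ferreira Pinto.$^{(13)}$ Its proof was suggested by the Gaussian identity $\mathbb E(\operatorname{div}V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}((\nabla V)^2)$ and by McCann's displacement convexity.$^{(14)}$ None of these results is assumed below.

Section 2 states the main bound and constructs the examples. Section 3 turns a nonmonotone Boolean function into an evenly spread flow. Section 4 shows that such a flow forces failures of commutation, which completes the proof. Section 5 gives the application to testing.

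## 2. APPROXIMATE COMMUTATION WITH THRESHOLDING

### 2.1. Definitions

A *monotone min–max function* has the form $g(x)=\bigvee_j\bigwedge_{i\in I_j}x_i$. We admit the empty maximum and the empty minimum, which are the constants 0 and 1. A Borel function $f:[0,1]^d\to[0,1]$ is *consistent* if it is binary on $\{0,1\}^d$. We identify binary vectors with sets of coordinates and write

$$x_\theta=\{i:x_i\ge\theta\},\qquad f_\theta(x)=\mathbf 1[f(x)\ge\theta].$$

Let $x\in[0,1]^d$ and $\theta\in[0,1]$ be independent and uniform. The *defect* and the *distance* of a consistent function are

$$\operatorname{def}(f)=\Pr[f_\theta(x)\ne f(x_\theta)],\qquad \operatorname{dist}(f)=\min_g\mathbb E|f(x)-g(x)|,$$

where $g$ ranges over the monotone min–max functions. Since $\mathbb E|f-g|=\Pr[f_\theta(x)\ne g_\theta(x)]$, the distance is also the disagreement of two classifiers, averaged over the threshold.

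The letter $C$ denotes absolute constants, whose values may change from line to line.

### 2.2. Relation to Boolean functions

The set $x_\theta$ has distribution

$$\mu(A)=\frac1{(d+1)\binom d{|A|}}.$$

Thus $\mu$ gives equal weight to the $d+1$ *levels* $\{A:|A|=j\}$. Let $B$ be the restriction of $f$ to binary vectors. Let $m(B)$ be the least value of $\mu(B\ne G)$ over monotone Boolean functions $G$. Every such $G$ extends to a monotone min–max function $g$ with $g_\theta(x)=G(x_\theta)$ for $\theta>0$. Hence

$$\operatorname{dist}(f)\le\operatorname{def}(f)+m(B).\tag{1}$$

**Theorem 1.** *Let $d\ge1$ and $0<\varepsilon\le1/2$. If $f$ is consistent and $\operatorname{def}(f)\le\varepsilon$, then both $m(B)$ and $\operatorname{dist}(f)$ are at most*

$$C\min\{\sqrt\varepsilon,\ d\varepsilon\}\ln(1/\varepsilon).$$

By (1), it suffices to bound $m(B)$. This is done in Sections 3 and 4.

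### 2.3. Examples

We first show that neither term of the minimum can be improved.

**Theorem 2.** *Let $d\ge9$ and $2^{-d/3}\le\varepsilon\le1/2$. There is a consistent $f$ with*

$$\operatorname{def}(f)\le\varepsilon,\qquad \operatorname{dist}(f)\ge\tfrac1{120}\min\{\sqrt\varepsilon,\ d\varepsilon\}.$$

*Proof.* Let $g_1\le g_2$ be monotone min–max functions of $x_1,\dots,x_{d-1}$, and put

$$f(x)=\begin{cases}g_2&\text{if }x_d\le g_1,\\ g_1&\text{if }x_d>g_1.\end{cases}$$

On binary vectors, $f=g_1\vee(g_2\wedge(1-x_d))$. For $\theta>0$, commutation therefore fails exactly when $g_1<x_d<\theta\le g_2$.

As a function of $x_d$, $f$ steps down by $g_2-g_1$ at the point $g_1$. Its $L^1$ distance from any nondecreasing function of $x_d$ is thus at least $(g_2-g_1)\min\{g_1,1-g_1\}$. Consequently

$$\operatorname{def}(f)=\tfrac12\mathbb E(g_2-g_1)^2,\qquad \operatorname{dist}(f)\ge\mathbb E[g_1(g_2-g_1)(1-g_2)].\tag{2}$$

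Let $y_1\le\dots\le y_{d-1}$ be the order statistics of the first $d-1$ inputs. Each is a monotone min–max function. Take $j=\lceil d/3\rceil$, an integer $1\le h\le d/3$, and $g_1=y_j$, $g_2=y_{j+h}$. The vector $(g_1,g_2-g_1,1-g_2)$ has the Dirichlet distribution with parameters $(j,h,d-j-h)$. Hence (2) gives

$$\operatorname{def}(f)=\frac{h(h+1)}{2d(d+1)}\le\frac{h^2}{d^2},\qquad \operatorname{dist}(f)\ge\frac{jh(d-j-h)}{d(d+1)(d+2)}\ge\frac h{20d}.$$

If $\varepsilon\ge d^{-2}$, the choice $h=\min\{\lfloor d\sqrt\varepsilon\rfloor,\lfloor d/3\rfloor\}\ge d\sqrt\varepsilon/6$ proves the theorem.

If $\varepsilon<d^{-2}$, let $\mathcal F$ contain a fraction $\gamma$ of the subsets of $\{1,\dots,d-1\}$ of size $d-1-j$. There are at least $2^{d/3}$ such subsets, so we can arrange $d^2\varepsilon/2\le\gamma\le d^2\varepsilon$. Put

$$g_1=y_j,\qquad g_2=y_j\vee\bigvee_{S\in\mathcal F}\bigwedge_{i\in S}x_i.$$

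Then $g_2=y_{j+1}$ on an event of probability $\gamma$ that is independent of the order statistics, and $g_2=g_1$ otherwise. Both expectations in (2) are $\gamma$ times their values for $h=1$. Hence $\operatorname{def}(f)\le\varepsilon$ and $\operatorname{dist}(f)\ge d\varepsilon/40$. □

The first construction also shows that independence of the inputs alone would not suffice for Theorem 1. If $x_d$ is a fair coin with values 0 and 1, the defect is zero, while the distance is at least $h/(2d)$.

## 3. FLOWS ON THE BOOLEAN LATTICE

### 3.1. Balanced flows

We work with subsets of $\{1,\dots,n\}$. Norms and $\mathbb E_\mu$ refer to the measure $\mu$ in dimension $n$, and $\mathbb E_j$ is the uniform average over level $j$.

An *edge* goes from its tail $A$ to its head $A+i$, where $i\notin A$. A *flow* $J$ is any nonnegative function on the edges. Its *divergence* $\sigma$ is defined by

$$\sigma(A)\mu(A)=(\text{flow leaving }A)-(\text{flow entering }A).$$

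For every function $h$,

$$\sum_eJ(e)\,[h(\text{tail of }e)-h(\text{head of }e)]=\mathbb E_\mu[\sigma h].\tag{3}$$

There are two paths from $A$ to $A+i+i'$. We call $J$ *balanced* if, in every such square, the product of its values is the same along the two paths.

**Lemma 1.** *For every flow there is a balanced flow with the same divergence.*

*Proof.* The divergence determines the total flow between consecutive levels, so the flows with a given divergence form a compact set. Minimize $\sum_eJ(e)\ln J(e)$ on this set.

Suppose that the two products in some square satisfy $P>P'$. Moving flow from the first path to the second preserves the divergence. The objective has one-sided derivative $\ln(P'/P)\in[-\infty,0)$ in this direction, a contradiction. □

The following symbols are used for sets $A$ of level $j$ and edges $e$ leaving that level:

- $\varphi(e)=(n-j)\binom njJ(e)$ is the normalized flow;
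- $a(A)$ and $b(A)$ are the means of $\varphi$ over the edges leaving and entering $A$, an empty mean being zero;
- $r_i(A)=J(A,A+i)/\mu(A)$ is the *rate* of a coordinate $i\notin A$;
- $\rho(A)$ is the mean of these rates, and $N(A)=\sum_{i\notin A}(r_i(A)-\rho(A))^2$.

Directly from the definitions,

$$a-b=\frac{\sigma}{n+1},\qquad r_i(A)=\frac{n+1}{n-j}\,\varphi(A,A+i).\tag{4}$$

The next lemma says that a balanced flow treats the coordinates almost equally and rarely concentrates at a vertex.

**Lemma 2.** *Let $q$ be an integer with $2\le q\le n/2$. Let $J$ be a balanced flow supported on edges whose endpoints lie in levels $q,\dots,n-q$. Then*

$$\mathbb E_\mu N\le\|\sigma\|_2^2,\qquad \|a\|_s,\ \|b\|_s\le3s\|\sigma\|_s\quad\text{for }s\in\{2,q\}.$$

*Proof.* Let $\varphi'(e)$ be the mean of $\varphi$ over the other edges with the same tail as $e$. Let $\varphi''(e)$ be its mean over the other edges with the same head.

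Fix a set $S$ of level $j$, where $1\le j\le n-1$. An edge $e_1$ entering $S$ and an edge $e_2$ leaving $S$ determine a square. If $e_3,e_4$ is its other path, balance gives

$$\varphi(e_1)\varphi(e_2)=\sqrt{\varphi(e_1)\varphi(e_3)}\,\sqrt{\varphi(e_2)\varphi(e_4)}.$$

As $e_2$ varies, $e_3$ runs through the other edges with the tail of $e_1$. As $e_1$ varies, $e_4$ runs through the other edges with the head of $e_2$. Averaging over $e_1,e_2$ and applying Cauchy–Schwarz, we obtain at $S$

$$(ab)^2\le\operatorname{mean}_{\rm in}(\varphi\varphi')\cdot\operatorname{mean}_{\rm out}(\varphi\varphi'').$$

By Hölder's inequality, $[\operatorname{mean}_{\rm in}(\varphi\varphi')]^{s-1}\le b^{s-2}\operatorname{mean}_{\rm in}(\varphi\,(\varphi')^{s-1})$. The other factor is treated in the same way. The inequality of the arithmetic and geometric means then gives

$$2(ab)^{s/2}\le\operatorname{mean}_{\rm in}(\varphi\,(\varphi')^{s-1})+\operatorname{mean}_{\rm out}(\varphi\,(\varphi'')^{s-1}).\tag{5}$$

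We next show that the edges leaving any vertex below level $n-1$ satisfy

$$\operatorname{mean}_{\rm out}(\varphi\,(\varphi')^{s-1})\le a^s.\tag{6}$$

We may assume $a>0$ and normalize to $a=1$. The number $t$ of these edges is at least $s$, by the support assumption. Write $\varphi=1+(t-1)y$ and $\varphi'=1-y$, where $y\in[-1/(t-1),1]$ has mean zero. We have

$$\varphi\le(1+(s-1)y)(1+(t-s)y),\qquad (1+(s-1)y)(1-y)^{s-1}\le(1-y^2)^{s-1}\le1.$$

Thus $\varphi\,(\varphi')^{s-1}\le1+(t-s)y$, which proves (6). For $s=2$ the left side of (6) equals $a^2-\operatorname{Var}/(t-1)$, where $\operatorname{Var}$ is the variance of $\varphi$ over the leaving edges. The analogue of (6) holds for entering edges, with $\varphi''$ and $b$.

Now put

$$\alpha_j=\mathbb E_ja^s,\quad\beta_j=\mathbb E_jb^s,\quad\gamma_j=\mathbb E_j(a^{s/2}-b^{s/2})^2,\quad z_j=\beta_{j+1}-\alpha_j.$$

Let $V_j=\mathbb E_{j-1}[\operatorname{Var}]/(n-j)$ if $s=2$, and $V_j=0$ otherwise. Average (5) over level $j$, regrouping the first term on the right by tails and the second by heads. This gives $\alpha_j+\beta_j-\gamma_j\le\alpha_{j-1}-V_j+\beta_{j+1}$, that is,

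$$z_j-z_{j-1}\ge V_j-\gamma_j\qquad(1\le j\le n-1).$$

Since $z_0=z_{n-1}=0$, it follows that

$$\sum_jV_j\le\sum_j\gamma_j,\qquad \max_jz_j\le\sum_j\gamma_j.\tag{7}$$

For $s=2$, equations (4) and (7) prove the first assertion:

$$\mathbb E_\mu N=(n+1)\sum_{j<n}\frac{\mathbb E_j[\operatorname{Var}]}{n-j}\le(n+1)\sum_j\gamma_j=\|\sigma\|_2^2.$$

For the second, let $M^s$ be the largest of all the $\alpha_j$ and $\beta_j$, and let $\tau_j=(\mathbb E_j|a-b|^s)^{1/s}$. The mean value theorem and Hölder's inequality give

$$|\alpha_j-\beta_j|\le2sM^{s-1}\tau_j,\qquad\gamma_j\le\tfrac12s^2M^{s-2}\tau_j^2.$$

By (4) and the power mean inequality, $\sum\tau_j\le\|\sigma\|_s$ and $(n+1)\sum\tau_j^2\le\|\sigma\|_s^2$. Sum the increments along the sequence $\beta_0=0,\alpha_0,\beta_1,\alpha_1,\dots$ and use (7). The result is

$$M^s\le2sM^{s-1}\|\sigma\|_s+\tfrac12s^2M^{s-2}\|\sigma\|_s^2.$$

Hence $M\le3s\|\sigma\|_s$. □

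### 3.2. The flow generated by a nonmonotone function

Two operations leave the defect unchanged. One is to add inputs on which $f$ does not depend. The other is to pass to the *dual* function $1-f(1-x_1,\dots,1-x_n)$.

Write $\partial_ih(A)=h(A\cup\{i\})-h(A)$. For a flow with rates $r_i$, put

$$\mathcal Rh(A)=\sum_{i\notin A}r_i(A)\,\partial_ih(A).$$

**Proposition 1.** *Let $m=m(B)>0$ and let $q\ge2$ be an integer. After adding inputs, and possibly passing to the dual, there is a flow such that*

1. $-\mathbb E_\mu\mathcal RB\ge m/4$;
2. $|\mathbb E_\mu\mathcal Rh|\le25\sqrt m\,\|h\|_2$ *for every* $h$;
3. $\mathbb E_\mu N\le m$;
4. $\|\rho\|_q\le9q$.

*Proof.* Call a pair $A\subset A'$ *violated* if $B(A)=1$ and $B(A')=0$. Suppose that a family of sets meets every violated pair. The positive sets outside the family generate a monotone function which agrees with $B$ outside the family. So the family has measure at least $m$. By the max-flow min-cut theorem, there is a measure of mass $m$ on violated pairs whose two marginals are at most $\mu$.

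This measure lifts from dimension $d$ to dimension $d+1$. Add the new coordinate to $A$ with probability $(|A|+1)/(d+2)$ and to $A'$ with probability $(|A'|+1)/(d+2)$, using one uniform random variable for both decisions. Inclusion is preserved. The rule carries $\mu$ in dimension $d$ to $\mu$ in dimension $d+1$, so the bounds on the marginals are preserved as well.

Repeat this until the dimension $n$ is at least $\max\{7,4q/m\}$. Discard the pairs with $|A|<q$ or $|A'|>n-q$. Their mass is at most $2q/(n+1)\le m/2$. Scale the remainder down to mass $m/2$, and send the mass of each pair along a path from $A$ to $A'$. The divergence of the resulting flow satisfies

$$|\sigma|\le1,\qquad\|\sigma\|_2^2\le m,\qquad\mathbb E_\mu[\sigma B]=m/2.$$

Let $J$ be the balanced flow given by Lemma 1. It has the same total between consecutive levels, so Lemma 2 applies to it.

Let $\chi_j$ equal 1 for $j\le(n-1)/3$, equal 0 for $j\ge2(n-1)/3$, and be linear in between. Let $\chi J$ be the flow obtained by multiplying $J$ by $\chi_j$ on the edges leaving level $j$. For $h=B$, one of $\chi J$ and $(1-\chi)J$ contributes at least $m/4$ to (3). Complementing all sets and passing to the dual exchanges their roles. We may therefore assume that it is $\chi J$. We claim that this is the required flow.

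Property 1 holds by this choice. Property 3 follows from Lemma 2, since multiplication by $\chi$ does not increase $N$.

Let $a,b$ still refer to $J$. The divergence of $\chi J$ at level $j$ is $\chi_j\sigma+(\chi_j-\chi_{j-1})(n+1)b$, which is at most $|\sigma|+4b$ in absolute value. Its $L^2$ norm is at most $25\sqrt m$, so (3) gives property 2. Finally, the mean rate of $\chi J$ is $\chi_ja(n+1)/(n-j)\le3a$, which gives property 4. □

## 4. SMOOTHING OVER THRESHOLDS

### 4.1. Background

Proposition 1 says that $B$ decreases along a flow whose rates are nearly equal. Equal rates correspond to lowering the threshold, and a small defect means that $B$ rarely decreases when the threshold is lowered. We shall compare the two motions after smoothing $B$. Throughout this section, $\operatorname{def}(f)\le\varepsilon$.

Starting from a set $A$, add each missing coordinate at an independent exponential time of mean one. Let $A_u$ be the set at time $u$, and put $U_uh(A)=\mathbb Eh(A_u)$. This semigroup has generator $\mathcal L=\sum_i\partial_i$ and commutes with each $\partial_i$. Conditioning on $i\in A_u$ shows that

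$$\partial_iU_uh(A)=\mathbb E\left[h(A_u)\left(\frac{\mathbf 1[i\in A_u]}{1-e^{-u}}-1\right)\right]\qquad(i\notin A).\tag{8}$$

Conditionally on $x_\theta=A$, the sets $x_{\theta e^{-u}}$ form exactly this process. Define

$$\eta(A,u)=\Pr[\,f_{\theta e^{-u}}(x)\ne B(x_{\theta e^{-u}})\mid x_\theta=A\,].$$

The density of $\theta e^{-u}$ is at most $e^u$, and $f_{\theta e^{-u}}(x)$ is nondecreasing in $u$. Therefore

$$\mathbb E_\mu\eta(\cdot,u)\le e^u\varepsilon,\qquad\Pr[B(A_u)>B(A_{u'})]\le\eta(A,u)+\eta(A,u')\quad(u\le u').\tag{9}$$

Fix $0<w\le1/4$ and put $\ell=\ln(1/w)>1$. For $u\ge0$ let

$$k(u)=\frac{(u-w)_+}{w^2}\,e^{-(u-w)/w},\qquad K(u)=\frac1w\,e^{-u/(2w)}.$$

The function $k$ is a probability density of mean $3w$, and $\int K=2$. Elementary calculation gives

$$k\le2K,\qquad-k\le wk'\le2K,\qquad\int(k')_+=\int(k')_-\le1/w.\tag{10}$$

The *smoothed function* and the *local defect* are

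$$\bar B=\int k(u)\,U_uB\,du,\qquad\xi(A)=w^3+\int K(u)\,\eta(A,u)\,du.$$

They satisfy

$$\xi\le3,\qquad\mathbb E_\mu\xi\le w^3+4\varepsilon,\qquad|\mathcal L\bar B|\le1/w,\qquad\|\bar B-B\|_2^2\le3w+16\varepsilon.\tag{11}$$

The first bound is immediate, and the second follows from (9). The third follows from $\mathcal L\bar B=-\int k'U_uB\,du$ and (10). For the last, the event $\theta e^{-u}\le f(x)<\theta$ has probability at most $u$. Hence $B(x_\theta)\ne B(x_{\theta e^{-u}})$ with probability at most $u+2e^u\varepsilon$. Integrate against $k$ and use $|\bar B-B|\le1$.

In the next two lemmas we fix a set $A$ and numbers $\rho,N\ge0$. Sums run over $i\notin A$, and $\xi$ stands for $\xi(A)$. We put

$$\zeta=10^{-5},\qquad T=\frac1{\zeta w},\qquad c_0=\zeta wN+w^2,$$

so that $N\le c_0T$.

### 4.2. Rates well above the mean

**Lemma 3.** *Suppose that $\sum v_i^2\le N$, and that each $v_i$ is either zero or greater than $c_0/\ell$. Then*

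$$-\sum v_i\,\partial_i\bar B(A)\le3\zeta N+C\ell^2\xi/w.$$

*Proof.* Divide the nonzero entries into the classes $I_0=\{i:v_i>1\}$ and $I_j=\{i:2^{-j}<v_i\le2^{1-j}\}$ for $j\ge1$. Since $c_0\ge w^2$, at most $C\ell$ classes are nonempty. Put $R_j=\sum_{I_j}v_i$ and $N_j=\sum_{I_j}v_i^2$. Then

$$R_j\le2^jN_j,\qquad R_j\le N\ell/c_0\le\ell T.$$

Fix $j$, put $p=2^{-j}/T$, and define $t$ by $1-e^{-t}=p$. Then $t\le2p\le w$. Draw $u$ with density $k$. Independently, let $D$ contain each $i\notin A$ with probability $p$. The pair $(A_{u-t},A_{u-t}\cup D)$ is distributed as $(A_{u-t},A_u)$. Set

$$\Delta=B(A_{u-t}\cup D)-B(A_{u-t}),\qquad Y=\frac1p\sum_{i\in D\cap I_j}v_i.$$

We have $\partial_i\bar B(A)=\mathbb E[\Delta\mid i\in D]-\mathbb E\Delta$. Therefore

$$-\sum_{I_j}v_i\,\partial_i\bar B(A)=R_j\,\mathbb E\Delta-\mathbb E[Y\Delta]\le R_j\,\mathbb E\Delta+\mathbb E[Y;\Delta=-1].\tag{12}$$

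By (10),

$$\mathbb E\Delta=\int(k(u)-k(u+t))\,U_uB(A)\,du\le t/w\le2^{1-j}\zeta.$$

So the first term on the right of (12) is at most $2\zeta N_j$. By (9) and (10), we also have $\Pr[\Delta=-1]\le4\xi$.

Suppose $j\ge1$. Then $Y/T$ is a sum of independent variables in $[0,2]$, and its mean is at most $\ell$. Since $e^y\le1+4y$ on $[0,2]$, we have $\mathbb Ee^{Y/T}\le e^{4\ell}$. Thus $\mathbb E(Y-7\ell T)_+\le Tw^3$, and

$$\mathbb E[Y;\Delta=-1]\le28\ell T\xi+Tw^3\le29\ell T\xi.$$

Suppose $j=0$. Then $Y$ has mean at most $\ell T$ and variance at most $N_0T$. By Cauchy–Schwarz,

$$\mathbb E[Y;\Delta=-1]\le4\ell T\xi+2\sqrt{N_0T\xi}\le4\ell T\xi+\zeta N_0+T\xi/\zeta.$$

Summing (12) over the nonempty classes completes the proof. □

### 4.3. The remaining rates

Some rates may be far below the mean, or even zero. We treat them together with the mean rate, by a change of measure.

**Lemma 4.** *Suppose that $\sum v_i^2\le N$ and $-\rho\le v_i\le c_0/\ell$. Put*

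$$c=\rho+c_0,\qquad\lambda=6(\ell\rho+c_0)/w+6\ell^2T.$$

*Then $-\sum(c+v_i)\,\partial_i\bar B(A)\le250\lambda\xi$.*

*Proof.* Let $\mathcal M=\sum(c+v_i)\partial_i$, acting on functions of supersets of $A$. It generates the process that adds coordinate $i$ at the constant rate $c+v_i>0$. Let $S'$ be the result of running this process from $S$ for an independent exponential time $t$ of mean $1/\lambda$. Put

$$h(S)=\mathbb EB(S')-B(S).$$

Then $|h|\le1$. Also $h=\lambda(\lambda-\mathcal M)^{-1}B-B$, so $(\lambda-\mathcal M)h=\mathcal MB$. Using (8) and integrating by parts in $u$, we obtain

$$\mathcal M\bar B(A)=\int_w^\infty\mathbb E\big[(\lambda k+ck'-kZ_u)\,h(A_u)\big]\,du,\tag{13}$$

where

$$Z_u=\sum v_i\left(\frac{\mathbf 1[i\in A_u]}{1-e^{-u}}-1\right).$$

Put $\Lambda=\lambda/(6\ell)$. For $u\ge w$ we have $1-e^{-u}\ge w/2$. The summands of $Z_u$ are independent, centered and bounded by $2\Lambda$ in absolute value. Their total variance is at most $2N/w\le2c_0T/w\le\Lambda^2/2$. The inequality $e^y\le1+y+2y^2$ for $|y|\le2$ now gives $\mathbb Ee^{\pm Z_u/\Lambda}\le e$. Hence

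$$\mathbb E(|Z_u|-\lambda/2)_+\le2e\Lambda e^{-3\ell}\le\lambda w^3.$$

Thus clipping $Z_u$ to $[-\lambda/2,\lambda/2]$ changes (13) by at most $\lambda w^3$. After clipping, the coefficient of $h(A_u)$ lies between 0 and $4\lambda K(u)$, by (10) and $\lambda\ge6c/w$. Consequently

$$-\mathcal M\bar B(A)\le\lambda w^3+4\lambda\int K(u)\Pr[B(A_u)>B((A_u)')]\,du.\tag{14}$$

Given $t$, the step from $S$ to $S'$ adds those coordinates whose independent Poisson counts, of means $(c+v_i)t$, are positive. Compare these with counts of common mean $ct$, under which the step leads from $A_u$ to $A_{u+ct}$. Let $W$ be the likelihood ratio, and put $y_i=v_i/c\in(-1,1/\ell]$. Under the comparison law,

$$\mathbb E[W^{1+\ell}\mid t]=\exp\Big(ct\sum\big[(1+y_i)^{1+\ell}-1-(1+\ell)y_i\big]\Big).$$

By Taylor's theorem, each bracket is at most $e\ell^2y_i^2$. Since $c\sum y_i^2\le N/c\le T$, the right side is at most $e^{\lambda t/2}$. Averaging over $t$ gives $\mathbb EW^{1+\ell}\le2$, so $\mathbb E[W;W>e^3]\le2w^3$. Together with (9), this yields

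$$\Pr[B(A_u)>B((A_u)')]\le e^3\big(\eta(A,u)+\mathbb E\,\eta(A,u+ct)\big)+2w^3.$$

Finally, $K(u)=e^{ct/(2w)}K(u+ct)$ and $\mathbb Ee^{ct/(2w)}\le2$. The integral in (14) is therefore at most $3e^3\int K\eta\,du+4w^3$. Since $12e^3<250$, the lemma follows. □

### 4.4. Proof of Theorem 1

We may assume that $m=m(B)>0$. We may also assume that $\varepsilon$ is below a small absolute constant, since otherwise the theorem is trivial. Take the flow of Proposition 1 with $q=\lceil\ln(1/\varepsilon)\rceil$. By property 4 and Hölder's inequality,

$$0\le F\le3,\quad\mathbb E_\mu F\le21\varepsilon\quad\Longrightarrow\quad\mathbb E_\mu[\rho F]\le9q\cdot3^{1/q}(21\varepsilon)^{1-1/q}\le Cq\varepsilon.\tag{15}$$

*The square-root bound.* Choose $w=\sqrt\varepsilon\ln(1/\varepsilon)$. For small $\varepsilon$ we have $w\le1/4$, $w^3\le\varepsilon$ and $\ell\le q$.

At a set $A$, take $\rho=\rho(A)$ and $N=N(A)$. Write $r_i-\rho=v_i'+v_i''$, where $v''$ consists of the entries exceeding $c_0/\ell$ and $v'$ of the others. Then

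$$-\mathcal R\bar B(A)=-\sum(c+v_i')\,\partial_i\bar B(A)-\sum v_i''\,\partial_i\bar B(A)+c_0\,\mathcal L\bar B(A).$$

Apply Lemma 4, Lemma 3 and (11) to the three terms. Since $\xi\le3$, the total coefficient of $N$ is at most $(4500+3+1)\zeta<1/8$. Thus, at every set,

$$-\mathcal R\bar B\le N/8+Cw+C(\ell\rho+\ell^2)\,\xi/w.$$

Average this inequality, using property 3, (11) and (15). Since $q^2\varepsilon/w\le4w$, we get

$$-\mathbb E_\mu\mathcal R\bar B\le m/8+Cw.$$

Properties 1 and 2, with the last bound in (11), now give

$$m/4\le-\mathbb E_\mu\mathcal R\bar B+25\sqrt m\,\|B-\bar B\|_2\le m/8+Cw+C\sqrt{mw}.$$

Hence $m\le Cw=C\sqrt\varepsilon\ln(1/\varepsilon)$.

*The linear bound.* Let $H(A)$ be the number of coordinates with $\partial_iB(A)=-1$. Only the $d$ original coordinates affect $B$, so $H\le d$.

Take $u=1/d$. With probability at least $H(A)(1-e^{-u})e^{-1}\ge H(A)/(2ed)$, exactly one original coordinate is added to $A$ by time $u$, and it is one of those counted by $H(A)$. In that event $B(A)>B(A_u)$. By (9),

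$$\mathbb E_\mu H\le2e(1+e)\,d\varepsilon\le21d\varepsilon.$$

Cauchy–Schwarz gives $-\mathcal RB\le\rho H+\sqrt{NH}$. Average this, using properties 1 and 3, and (15) with $F=H/d$. We obtain

$$m/4\le Cq\,d\varepsilon+\sqrt{21\,m\,d\varepsilon}.$$

Hence $m\le Cd\varepsilon\ln(1/\varepsilon)$. Together with (1), this proves the theorem. □

## 5. APPLICATION TO TESTING

Comparing $f_\theta(x)$ with $f(x_\theta)$ takes two evaluations of $f$. By Theorem 1, $O(\delta^{-2}\ln^2(2/\delta))$ random comparisons expose, with probability at least $2/3$, any consistent function with $\operatorname{dist}(f)\ge\delta$. Theorem 2 shows that the exponent 2 is exact for this procedure.

For binary queries we can prove a lower bound that covers all nonadaptive procedures with one-sided error. Here a *tester* chooses all its queries to $B$ in advance. It must always accept a monotone function, and it must reject with probability at least $2/3$ when $m(B)\ge\delta$. The proof below uses two standard devices: Levin's allocation of queries among scales,$^{(15)}$ and the spanning forest argument of Fischer *et al.*$^{(11)}$

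**Theorem 3.** *Let $0<\delta\le1/100$. In every dimension there is a nonadaptive one-sided tester making $O(\delta^{-2}\ln^4(1/\delta))$ queries. If $d\ge1/\delta$, every such tester needs $\Omega(\delta^{-2})$ queries.*

*Proof.* For the upper bound, let $\varepsilon_x$ be the minimum over $t\in[0,1]$ of the length of $\{\theta:B(x_\theta)\ne\mathbf 1[\theta\le t]\}$. Define $f(x)$ to be the least minimizing $t$ on nonbinary vectors, and put $f=B$ on binary vectors. Then $\operatorname{def}(f)=\mathbb E\varepsilon_x$. If $m(B)\ge\delta$, Theorem 1 gives

$$\mathbb E\varepsilon_x\ge\varepsilon_*:=\frac{\delta^2}{C\ln^2(1/\delta)}.$$

Put $L=\lceil\log_2(2/\varepsilon_*)\rceil$. Since $\mathbb E\varepsilon_x\le2^{-L}+\sum_{j=1}^L2^{1-j}\Pr[\varepsilon_x>2^{-j}]$, some $j\le L$ satisfies

$$\Pr[\varepsilon_x>2^{-j}]\ge2^j\varepsilon_*/(4L).$$

For each $x$, continuity provides a $t$ at which the sets $\{\theta>t:B(x_\theta)=1\}$ and $\{\theta\le t:B(x_\theta)=0\}$ have equal length. This length is at least $\varepsilon_x/2$. If $\varepsilon_x>2^{-j}$, then $2^{j+2}$ random thresholds meet both sets, and so reveal a violated pair, with probability greater than $0.7$.

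For every $j\le L$, the tester draws $\lceil20L/(2^j\varepsilon_*)\rceil$ vectors $x$ and queries $B(x_\theta)$ at $2^{j+2}$ random thresholds for each. It rejects if it sees a violated pair. It succeeds with probability at least $2/3$ and makes $O(L^2/\varepsilon_*)$ queries.

For the lower bound, put $h=\lceil3\delta(d+1)\rceil+1\le6\delta d$. The levels between $d/3$ and $2d/3$ contain $M\ge1/(25\delta)$ disjoint bands of $h$ consecutive levels. Choose a band and a coordinate $i$ uniformly. Let $B(A)$ be 0 below the band, 1 above it, and $\mathbf 1[i\notin A]$ inside it.

The edges $(A,A+i)$ inside the band are disjoint violated pairs. Correcting those that leave level $j$ costs measure at least

$$\frac{\min\{d-j,\ j+1\}}{d(d+1)}\ge\frac1{3(d+1)}.$$

There are $h-1$ such levels, so $m(B)\ge\delta$.

A one-sided tester can reject only after querying a violated pair, since otherwise its answers extend to a monotone function. Such a pair lies in the chosen band and differs in coordinate $i$.

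Fix $Q$ queries. In each band, take a spanning forest of the comparability graph on the queries. The endpoints of a forest edge differ in fewer than $h$ coordinates. Any coordinate separating a comparable pair also separates the endpoints of some forest edge. Hence a violated pair is queried with probability at most $Qh/(Md)\le150\delta^2Q$. Averaging over the tester's random choices gives $Q\ge1/(225\delta^2)$. □

## 6. CONCLUSION

For uniform inputs and thresholds, the representation theorem of Yang and Maragos is stable with critical exponent $1/2$, independently of the dimension. For $d\ge9$ and $2^{-d/3}\le\varepsilon\le1/2$, the largest distance compatible with defect $\varepsilon$ is $\min\{\sqrt\varepsilon,d\varepsilon\}$, up to a factor $O(\ln(1/\varepsilon))$.

We have not determined whether this logarithm is necessary. It enters through the moment bound of Lemma 2, the division into scales in Lemma 3, and the tail estimates in Lemmas 3 and 4. The lower bound of Theorem 3 also leaves open whether adaptive or two-sided testers can use fewer queries.
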